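# A Direct Analysis of Curriculum Extraction for Sparse Parities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curriculum extraction trains the hidden layer of a small student on a random projection of the hidden layer of a trained teacher. The main theorem of Gupta and Karmalkar [GK25] says that a student of width $\tilde\Theta(2^kk)$ trained in this way learns a $k$-sparse parity on $d$ bits from $\tilde O(2^{O(k)}\mathrm{poly}(d)\epsilon^{-2})$ samples. One-shot distillation from a teacher of loss $O(d^{-c})$ needs $\Omega(d^{\min(2c,k-1)})$.

We give a short, self-contained proof for the same algorithm and the same width. The symmetry $x\mapsto-x$ identifies the student's hidden weights. We then write down an explicit top layer and verify it by computing two moments. The lower bound follows from Parseval's identity in the statistical query model, where it originates.

## 1 Introduction

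Knowledge distillation [HVD15] trains a small network to imitate a large one. For sparse parities, an accurate teacher's predictions are of little help, because they nearly coincide with the labels that made the problem hard. Panigrahi et al. [PLM+25] found that an intermediate checkpoint of the teacher helps much more. Gupta and Karmalkar [GK25] proposed replacing the checkpoint with a random projection of the final teacher's hidden layer.

Their analysis tracks a *gap* between in-support and out-of-support coordinates. It obtains the gap from the Berry–Esseen theorem, bounds all Fourier coefficients of the projected teacher, and convolves them with those of majority. The teacher estimates and the lower bound are imported from [PLM+25], and the second stage from Barak et al. [BEG+22]. The last import leaves a step unproved. As restated in [GK25, Lemma C.3], it needs in-support weights close to $\pm1/(2k)$, whereas the student's weights are random sums of unequal magnitudes.

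Can one dispense with the gap and show directly that the student's features compute the parity?

### 1.1 Our Results

**Theorem 1.1 (Main, Informal).** *Let $d\ge\tilde\Omega(k^4)$. A student of width $\tilde\Theta(2^kk)$ reaches loss $\epsilon$ by curriculum extraction from $\tilde O(d^2+2^{O(k)}\epsilon^{-2})$ samples. One-shot distillation from a teacher of loss $d^{-c}/4$ needs $\Omega(d^{\min(2c,k-1)})$ samples.*

The proof needs no gap lemma, no anticoncentration, no higher Fourier coefficients of the teacher, and no earlier theorem about neural networks. Its longest part, Lemma C.2, supplies the missing step described above.

## 2 Related Work

**Distillation and sparse parities.** The two-stage algorithm and the computation of the teacher's weights (Lemma B.1) are due to [BEG+22]. Viewing the student's weights as Rademacher sums is due to [GK25], who build on [PLM+25]. We know of no other proof of their theorem. Our lower bound is the standard statistical query argument [Kea98, BFJ+94], applied to gradients as in [EGK+23] and to distillation as in [PLM+25].

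**Random features.** Goel, Klivans and Meka [GKM18] remove a ReLU from a correlation by pairing $x$ with $-x$, and we do the same. Our top layer is closest to that of Bresler and Nagaraj [BN20], who fit data using the Fourier transform of the labels at random frequencies. Vershynin [Ver20] uses large biases to decorrelate neurons. Building a network from weakly correlated units follows boosting [FS97, BELM20]. Here the weights and biases are dictated by the training algorithm, and we adapt these ideas to them.

## 3 Learning Sparse Parities via Curriculum Extraction

### 3.1 Preliminaries

The input $x$ is uniform on $\{\pm1\}^d$. Its label is $\chi(x)=\prod_{j\in S}x_j$, where $|S|=k\ge2$. A network of even width $m$ and its hinge loss are
$$f(x)=\sum_{i\le m}a_i\,\sigma(w_i\cdot x+b_i),\qquad \mathcal L(f)=\mathbb E\,\sigma(1-\chi(x)f(x)),\qquad \sigma(t)=\max(t,0).$$
The teacher $f_t$ has width $m_t=2n$, and the student $f_s$ has width $m_s$. Their hidden layers are $f_t^{(1)}$ and $f_s^{(1)}$. We write $\hat{\mathbb E}$ for a batch average and $\|\cdot\|$ for the Euclidean or operator norm. Let $\zeta_j$ be the Fourier coefficient of $\mathrm{Maj}(x)=\operatorname{sign}\sum_ix_i$ on a set of size $j$, with $\operatorname{sign}0=1$.

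**Initialization.** For $i\le m/2$, draw $w_i\in\{\pm1\}^d$, $b_i\in\{j/k:|j|<k\}$ and $a_i\in\{\pm1/m\}$ uniformly and independently. Neuron $i+m/2$ starts at $(w_i,b_i,-a_i)$.

Definition 4.2 of [GK25] prints $-w_i$ here, which we read as a misprint. Their proof needs paired teacher neurons to have opposite weights after training. With the printed sign and even $k$, their Lemma C.2 makes the weights approximately equal instead.

**Training algorithms.** These are Algorithms 1 and 2 of [GK25]. The first stage is one gradient step on the hidden weights, with learning rate $\eta$ and penalty $\sum_i\|w_i\|^2/(2\eta)$. It therefore replaces $w_i$ by $-\eta$ times the batch gradient of the loss. The second stage runs SGD on the top layer, with the hinge loss and fresh labeled examples.

- The *teacher's* first stage uses the hinge loss and $\eta=m_t/(k|\zeta_{k-1}|)$, which presupposes $\zeta_{k-1}\ne0$. Its batch has size at least $C_0(d/\zeta_{k-1})^2\log(m_td)$, a weaker requirement than in [GK25].
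- The *student's* first stage uses the loss $-f_s^{(1)}(x)\cdot Af_t^{(1)}(x)$. Here $A_{i\ell}=-A_{i,\ell+n}=X_{i\ell}/m_t$ for independent uniform signs $X_{i\ell}$, with $i\le m_s$ and $\ell\le n$.

**One-shot distillation.** The student sees only labels $\tilde y$ generated by the teacher. The label is either $\operatorname{sign}f_t(x)$ or a random sign whose mean is $f_t(x)$ clipped to $[-1,1]$. In both cases $\Pr[\tilde y\ne\chi(x)]\le\mathcal L(f_t)$.

The lower bound that [GK25] quote from [PLM+25] is a statistical query bound, and we make its model explicit. At each step, the learner adaptively chooses a tolerance $\tau$ and a normalized gradient $q(x,\tilde y)\in[-1,1]^P$, where $P=m_s(d+2)$ counts the parameters. It receives $\mathbb Eq$ with adversarial error at most $\tau$ per coordinate, and is charged $\tau^{-2}$ samples.

Restrictions of this kind are necessary. An unrestricted learner could find $S$ by Gaussian elimination. Small loss also says nothing about unclipped outputs: $2\chi+\frac1k\sum_{j\in S}x_j$ has zero loss and displays $S$ in its linear part.

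### 3.2 Theoretical Results

**Theorem 3.1.** *Let $C_0$ be a sufficiently large absolute constant. Let $0<\epsilon\le1/2$, and suppose*
$$d\ge C_0k^4\log(1/\epsilon),\qquad m_t\ge m_s\ge C_0\,2^kk\log^2k\,\log(1/\epsilon).$$

1. *Run curriculum extraction with the learning rates of Appendix C, a first batch of size $O(d^2\log(dm_s))$, and $O(k^2m_s^2/\epsilon^2)$ single-sample SGD steps. With probability $99\%$, both the best iterate and the average iterate have loss at most $\epsilon$. The second stage may use the teacher's labels instead of the true ones whenever $\mathcal L(f_t)\le\epsilon/(C_0km_s)$.*

2. *Suppose $\mathcal L(f_t)\le d^{-c}/4$. Consider a one-shot learner whose sample budget is*
$$N\le\min\Big\{d^{2c},\ \frac{1}{16P}\binom dk\Big\}.$$
*For some support $S$ and valid answers to its queries, its loss exceeds $1/2$ with probability at least $1/2$.*

This gives Theorem 4.3 of [GK25]. For $m_s=\tilde\Theta(2^kk)$, part 1 is within their bound $2^{O(k)}\mathrm{poly}(d,k)\epsilon^{-2}\log(k/\epsilon)$, because $\log(1/\epsilon)\le d$. Factors of $\log(1/\epsilon)$ in the dimension and width also occur in their Lemma D.8 and its proof.

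Part 2 is $\Omega(d^{\min(2c,k-1)})$. As in the underlying query bound [EGK+23], the implied factor depends on $k$ and $m_s$. (The informal theorem of [GK25] has a product in place of the minimum. We follow the formal one.)

#### 3.2.1 Proof Overview

The teacher's weights are close to scaled random sign vectors on $S$. The projected teacher is an odd function, so pairing $x$ with $-x$ replaces the ReLU derivative in the student's gradient by $1/2$. After rescaling, each student weight vector $v$ is thus a Rademacher sum whose covariance is nearly the identity on $S$ and nearly zero elsewhere.

To guess a top layer, pretend that $v$ is a standard Gaussian in $\mathbb R^k$. Then
$$\mathbb E\Big[e^{\mathrm i\xi v\cdot x}\sum_{y\in\{\pm1\}^k}\chi(y)e^{-\mathrm i\xi v\cdot y}\Big]=(1-e^{-2\xi^2})^k\,\chi(x).$$
For $\xi$ of order $\sqrt{\log k}$, this is nearly $\chi(x)$, and the inner sum has second moment about $2^k$. A ReLU is a superposition of such waves, so we use the inner sum as the neuron's outer weight. Two adjustments bring the width down to $\tilde O(2^kk)$: we average $\xi$ over a unit interval, and we give the exponent a real part matched to a negative bias.

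Lemma C.2 makes this rigorous. It shows that one neuron multiplies the expected exponential loss by $1-\tilde\Omega(2^{-k}/k)$. The rows of $A$ are independent, so these factors multiply. A good top layer therefore exists, and convex SGD finds one.

## A Organization and Preliminaries

Appendices B and C prove part 1 of Theorem 3.1, and Appendix D proves part 2. We use three standard facts.

**Fact A.1 (Hoeffding).** Given $N\ge2$ functions bounded by $1$, a batch of size $O(\tau^{-2}\log N)$ estimates all their means to within $\tau$ with probability $0.999$.

**Fact A.2.** A Rademacher sum $Z$ of variance at most $\delta^2$ satisfies $\mathbb Ee^{Z^2/(4\delta^2)}\le\sqrt2$. Indeed, for a standard Gaussian $G$, the left side equals $\mathbb Ee^{ZG/(\sqrt2\delta)}\le\mathbb Ee^{G^2/4}$.

**Fact A.3** ([OD14, Theorem 5.19]). The even-degree Fourier coefficients of majority on $2r+1$ bits vanish. Those of degree $2j+1$ equal $(-1)^j4^{-r}\binom{2r}{r}\binom rj/\binom{2r}{2j}$.

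Consecutive odd degrees thus have ratio $(2j+1)/(2r-2j-1)$ in absolute value. Majority on $2r$ bits is obtained by fixing one bit to $1$. Hence, for either parity of $d$,
$$|\zeta_{k+1}/\zeta_{k-1}|\le k/(d-k)\le2k/d.$$

## B Teacher Training

Let $u_\ell$ and $b^t_\ell$ be the teacher's final hidden weights and biases.

**Lemma B.1.** *We have $u_{\ell+n}=-u_\ell$. There are independent uniform vectors $s_1,\dots,s_n\in\{\pm1\}^S\times\{0\}^{S^c}$, independent of the biases, such that with probability $0.999$,*
$$\|2ku_\ell-s_\ell\|\le3k/\sqrt d\qquad\text{for all }\ell\le n.$$

*Proof.* The initial network is zero. A neuron initialized at $(w,b,a)$ therefore receives the weights $u$ given by
$$2ku=\frac{2\operatorname{sign}a}{|\zeta_{k-1}|}\,\hat{\mathbb E}\big[\mathbf 1\{w\cdot x+b\ge0\}\,\chi(x)\,x\big].$$
Its partner receives $-u$.

The indicator is $\frac12\pm\frac12\mathrm{Maj}(\pm(w_1x_1,\dots,w_dx_d))$, where both signs are that of $b$. Replace $\hat{\mathbb E}$ by $\mathbb E$. The coordinates in $S$ then form the vector $\pm w_S$, which we call $s$. Its overall sign is uniform and independent of $(w,b)$, because of the factor $\operatorname{sign}a$. Every other coordinate has magnitude $|\zeta_{k+1}/\zeta_{k-1}|\le2k/d$. By Fact A.1, sampling changes each coordinate by at most $1/d$. ∎

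## C Student Training

### C.1 The first stage

The function $\phi_b(t)=\sigma(t+b)-\sigma(-t+b)$ is odd, nondecreasing and $2$-Lipschitz, and $\phi_b(t)+\phi_{-b}(t)=2t$. By symmetry, every $s\in\{\pm1\}^S\times\{0\}^{S^c}$ satisfies
$$2k\,\mathbb E\big[\phi_b\big(\tfrac{s\cdot x}{2k}\big)\,x\big]=\theta(b)\,s,\tag{1}$$
where $\theta(b)\in[0,2]$ and $\theta(b)+\theta(-b)=2$. Put $\theta_\ell=\theta(b_\ell^t)$ and $\vartheta=(\mathbb E\theta_\ell^2)^{1/2}\in[1,2]$.

Let $I_i(x)=\mathbf 1\{w_i\cdot x+b_i\ge0\}$ at the student's initialization. Since $u_{\ell+n}=-u_\ell$, the first stage produces the weights
$$\frac{\eta}{8kn}\sum_{\ell\le n}X_{i\ell}\,r_{i\ell},\qquad\text{where}\quad r_{i\ell}=4k\,\hat{\mathbb E}\big[I_i(x)\,\phi_{b_\ell^t}(u_\ell\cdot x)\,x\big].$$
The vectors $r_{i\ell}$ do not depend on $A$.

**Lemma C.1.** *Let $\delta=32k/\sqrt d$. Given the conclusion of Lemma B.1, with probability $0.999$ we have, for all $i$ and $\ell$,*
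$$\|r_{i\ell}-\theta_\ell s_\ell\|\le\delta,\qquad\text{and hence}\qquad\|r_{i\ell}\|_1\le34k.$$

*Proof.* By Fact A.1, the batch estimates every entry of $\mathbb Exx^\top$ and of $\mathbb E[I_i(x)\phi_b(\frac{s\cdot x}{2k})x]$ to within $1/d$, for all $i,s,b$. In particular, $\|\hat{\mathbb E}xx^\top\|\le2$. We make three replacements in $r_{i\ell}$.

1. Replace $u_\ell$ by $s_\ell/(2k)$. By the Lipschitz bound and Cauchy–Schwarz, this costs at most $8\|2ku_\ell-s_\ell\|\le24k/\sqrt d$.
2. Replace $\hat{\mathbb E}$ by $\mathbb E$. This costs at most $4k/\sqrt d$.
3. Replace $I_i$ by $1/2$. The rest of the integrand is even in $x$, and $I_i(x)+I_i(-x)=1$ unless $w_i\cdot x=0$. That event has probability at most $1/\sqrt d$. Conditionally on it, $\mathbb Exx^\top=\frac{d}{d-1}(I-w_iw_i^\top/d)$ has norm at most $2$. Since $|\phi_b(\frac{s\cdot x}{2k})|\le1$, the cost is at most $3k/\sqrt d$.

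By (1), the result is $\theta_\ell s_\ell$. ∎

### C.2 The contribution of one neuron

Fix a large absolute constant $K$, and then a constant $\rho>0$ that is small in terms of $K$. In this subsection, $O(\cdot)$ hides constants independent of both, while $O_K(\cdot)$ and $\Omega_K(\cdot)$ may depend on $K$.

**Lemma C.2.** *For each $\gamma\in[Kk^{-1/4},2Kk^{-1/4}]$ there is a function $\alpha_\gamma:\mathbb R^k\to[-\gamma,\gamma]$ with the following property. Let $(v_0,v)=\sum_\ell X_\ell h_\ell\in\mathbb R\times\mathbb R^k$ be a Rademacher sum with*
$$\Big\|\sum_\ell h_\ell h_\ell^\top-\operatorname{diag}(0,I_k)\Big\|\le\frac\rho{\sqrt k},\qquad\max_\ell\|h_\ell\|_1\le\rho^2\sqrt{k/2^k}.\tag{2}$$
*Then for every $x\in\{\pm1\}^k$, the variable $U=v\cdot x+v_0-2\gamma k$ satisfies*
$$\mathbb E\,e^{-\chi(x)\alpha_\gamma(v)\sigma(U)}\le1-\kappa,\qquad\kappa=\Omega_K\Big(\frac1{2^kk\log^2k}\Big).$$

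*Proof.* Put $L=K^2\sqrt{\log k}$ and $F=2^{k/2}/(\rho k)$, and define
$$g(v)=-e^{2\gamma^2k}\operatorname{Re}\int_L^{L+1}\sum_{y\in\{\pm1\}^k}\chi(y)\,e^{(\gamma-\mathrm i\xi)(v\cdot y-2\gamma k)}\,d\xi.$$
The function $\alpha_\gamma$ will be a truncated multiple of $g$. We first prove the two moment bounds
$$\mathbb E[g^2e^{2\gamma U}]\le V:=O_K(2^k/\sqrt k),\qquad\chi(x)\,\mathbb E[g\,\sigma(U)]\ge\mu:=\frac1{4L^2\sqrt k}.\tag{3}$$

**Moment generating function.** Let $Z=(z_0,z)\in\mathbb C^{1+k}$ have coordinates of modulus at most $2F$ and real parts in $[-4\gamma,4\gamma]$. Suppose also that $|\operatorname{Im}z_0|\le\|\operatorname{Im}z\|+L+1$. Every $Z$ used below satisfies these conditions.

By (2), $|h_\ell\cdot Z|\le2\rho/\sqrt k$ and $\sum_\ell|h_\ell\cdot Z|^2\le2\|Z\|^2$. Since $\log\cosh t=t^2/2+O(|t|^4)$,
$$\mathbb Ee^{z_0v_0+z\cdot v}=\prod_\ell\cosh(h_\ell\cdot Z)=\exp\Big(\tfrac12\sum_{j=1}^kz_j^2+\Delta\Big),\qquad\Delta=O\Big(\frac{\rho\|Z\|^2}{\sqrt k}\Big).$$
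We have $\|Z\|^2\le O_K(\sqrt k)+3\|\operatorname{Im}z\|^2$. For small $\rho$, this gives
$$|\Delta|\le\frac{1+\|\operatorname{Im}z\|^2}K,\qquad\big|\mathbb Ee^{z_0v_0+z\cdot v}\big|\le2\prod_{j=1}^ke^{(\operatorname{Re}z_j)^2/2-(\operatorname{Im}z_j)^2/4}.\tag{4}$$

**Second moment.** Bound the real part in $g$ by the modulus and expand the square. Apply (4) with $z_0=2\gamma$ and $z=(\gamma-\mathrm i\xi)y+(\gamma+\mathrm i\xi')y'+2\gamma x$. The deterministic prefactor has modulus $e^{-4\gamma^2k}$. The resulting sum over $y,y'$ factors over coordinates, each contributing
$$e^{-4\gamma^2}\Big[(e^{8\gamma^2}+1)e^{-(\xi-\xi')^2/4}+2e^{2\gamma^2}e^{-(\xi+\xi')^2/4}\Big]\le2e^{-(\xi-\xi')^2/4}\big(\cosh4\gamma^2+e^{-L^2}\big).$$
Now $(\cosh4\gamma^2+e^{-L^2})^k\le\exp(8k\gamma^4+ke^{-L^2})=O_K(1)$. The integral of $e^{-k(\xi-\xi')^2/4}$ over $[L,L+1]^2$ is $O(1/\sqrt k)$. This proves the first bound in (3).

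**First moment.** Fourier inversion of $e^{-\gamma U}\sigma(U)$ gives
$$\sigma(U)=\frac1{2\pi}\int_{-F}^F\frac{e^{(\gamma+\mathrm i\omega)U}}{(\gamma+\mathrm i\omega)^2}\,d\omega+e^{\gamma U}\mathcal R(U),\qquad\mathcal R(U)=\frac1{2\pi}\int_{|\omega|>F}\frac{e^{\mathrm i\omega U}}{(\gamma+\mathrm i\omega)^2}\,d\omega.$$
Both terms are real. Therefore
$$\chi(x)\mathbb E[g\sigma(U)]=\operatorname{Re}\sum_y\chi(x)\chi(y)\int_L^{L+1}\!\!\int_{-F}^F\frac{J_y\,d\omega\,d\xi}{2\pi(\omega-\mathrm i\gamma)^2}+\chi(x)\mathbb E[ge^{\gamma U}\mathcal R(U)],$$
where
$$J_y=e^{2\gamma^2k}\,\mathbb E\,e^{(\gamma-\mathrm i\xi)(v\cdot y-2\gamma k)+(\gamma+\mathrm i\omega)U}.$$
We estimate $J_y$ using $z_0=\gamma+\mathrm i\omega$ and $z=(\gamma-\mathrm i\xi)y+(\gamma+\mathrm i\omega)x$. Write $\nu=\omega-\xi$.

*The main term: $y=x$ and $|\nu|\le L/K$.* For $y=x$ we have $J_x=e^{-k\nu^2/2+\Delta}$, so
$$|J_x-e^{-k\nu^2/2}|\le\tfrac2K(1+k\nu^2)e^{-k\nu^2/4}.$$
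In this range, $(\omega-\mathrm i\gamma)^{-2}=(1+O(1/K))L^{-2}$. Integrating gives
$$\frac{1+O(1/K)}{L^2\sqrt{2\pi k}}\ge\tfrac32\mu.$$

*The other terms.* If $|\nu|>L/K$, then $|J_x|\le2e^{-k\nu^2/4}=O(k^{-K})$. For $y\ne x$, put $p=e^{-(\omega-\xi)^2/4}$ and $q=e^{-2\gamma^2-(\omega+\xi)^2/4}$. Both are at most $1$, and one is at most $e^{-L^2/4}$. Grouping $y$ by its Hamming distance from $x$, (4) gives
$$\sum_{y\ne x}|J_y|\le2\sum_{r=1}^k\binom krp^{k-r}q^r\le2\Big((1+e^{-L^2/4})^k-1+e^{-2\gamma^2k}\Big)=O(k^{-K}).$$
Since $\int|\omega-\mathrm i\gamma|^{-2}d\omega=\pi/\gamma\le k$, all these terms contribute $O(k^{1-K})=O(\mu/K)$.

*The remainder.* We always have $|\mathcal R(U)|\le1/F$. When $|U|\ge1$, integration by parts gives $|\mathcal R(U)|\le1/F^2$. By (4),
$$\Pr[U>-1]\le e^{2\gamma}\,\mathbb Ee^{2\gamma U}\le2e^{2\gamma-2\gamma^2k}=O(k^{-4}).$$
As $1/F=O(k^{-2})$, we get $(\mathbb E\mathcal R(U)^2)^{1/2}=O(k^{-2}/F)$. By Cauchy–Schwarz, the remainder has magnitude $O(\sqrt V\,k^{-2}/F)=O_K(\rho/k)=O_K(\rho)\,\mu$.

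For large $K$ and small $\rho$, the three parts sum to at least $\mu$. This proves (3).

**Truncation.** Let $\lambda=\gamma^2\mu/(4V)$ and $\alpha_\gamma=\lambda g\,\mathbf 1\{|\lambda g|\le\gamma\}$. Then $|\alpha_\gamma-\lambda g|\le\lambda^2g^2/\gamma$. Put $Y=\chi(x)\alpha_\gamma(v)\sigma(U)$. Both $\gamma\sigma(U)$ and $\frac12(\gamma\sigma(U))^2e^{\gamma\sigma(U)}$ are at most $e^{2\gamma U}$, so
$$e^{-Y}\le1-Y+\tfrac12Y^2e^{|Y|}\le1-\lambda\chi(x)g\,\sigma(U)+\frac{2\lambda^2}{\gamma^2}g^2e^{2\gamma U}.$$
By (3), $\mathbb Ee^{-Y}\le1-\gamma^2\mu^2/(8V)$, which is the claimed bound. ∎

### C.3 Student sample complexity

From now on, $O(\cdot)$ and $\Omega(\cdot)$ may depend on the absolute constants $K$ and $\rho$. The constant $C_0$ is chosen last.

Let $\Gamma=4Kk^{3/4}$. Take the student's first learning rate to be $\eta=8k\sqrt n/(\vartheta\Gamma)=\Theta(k^{1/4}\sqrt{m_t})$; the rate in [GK25] is $\sqrt{m_t}$. The student's hidden weights become $v_i/\Gamma$, where
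$$v_i=\frac1{\vartheta\sqrt n}\sum_{\ell\le n}X_{i\ell}\,r_{i\ell}.$$
Write $\mathcal L(a)$ for the student's loss with top layer $a$. Let $a^{(0)}$ be the initial top layer, and put $\epsilon_1=10^{-5}\epsilon$.

**Lemma C.3.** *There is a deterministic $R=O(\sqrt{km_s})$ such that, with probability $0.994$, some $a^*$ satisfies*
$$\mathcal L(a^*)\le\epsilon_1,\qquad\|a^*-a^{(0)}\|\le R,\qquad\max_x\|f_s^{(1)}(x)\|\le R.$$

*Proof.* Let $M=\lceil\kappa^{-1}\log(2000/\epsilon_1)\rceil$, so that $M\le m_s/20$. Let $h_\ell^0=\theta_\ell(0,s_{\ell,S})/(\vartheta\sqrt n)\in\mathbb R^{1+k}$. Each of the following holds with probability $0.999$.

- There is a set $\mathcal I$ of $M$ student neurons with $b_i\le-1/2$. Indeed, each of the $m_s/2$ independent biases qualifies with probability at least $1/5$.
- $\|\sum_\ell h_\ell^0h_\ell^{0\top}-\operatorname{diag}(0,I_k)\|\le\rho/(2\sqrt k)$. Indeed, the expected squared Frobenius norm is at most $16k^2/n$.

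Fix all randomness other than $A$, and assume these two events and the conclusions of Lemmas B.1 and C.1. The vectors $v_i$ are now independent.

**The top layer.** For $i\in\mathcal I$, put $\gamma_i=2Kk^{-1/4}|b_i|$ and $a_i^*=\Gamma\alpha_{\gamma_i}(v_{i,S})$. Set $a_i^*=0$ otherwise. The resulting network is
$$f^*(x)=\sum_{i\in\mathcal I}\alpha_{\gamma_i}(v_{i,S})\,\sigma(v_i\cdot x-2\gamma_ik).$$

**Checking (2).** Given $i$ and $x\in\{\pm1\}^d$, let
$$h_\ell=\frac{(r_{i\ell,S^c}\cdot x_{S^c},\ r_{i\ell,S})}{\vartheta\sqrt n},\qquad D_i(x)=\sum_\ell\|h_\ell-h_\ell^0\|^2.$$
Then $\sum_\ell X_{i\ell}h_\ell=(v_{i,S^c}\cdot x_{S^c},\,v_{i,S})$. The second condition in (2) holds because $\|h_\ell\|_1\le34k/\sqrt n$ and $n\ge m_s/2$.

Call $x$ *good* if $D_i(x)\le\rho^2/(100k)$ for all $i\in\mathcal I$. For good $x$, the matrices $\sum h_\ell h_\ell^\top$ and $\sum h_\ell^0h_\ell^{0\top}$ differ in norm by at most $4\sqrt{D_i(x)}$, so the first condition holds too.

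By Lemma C.1, $D_i(x)\le\delta^2+\frac1n\sum_\ell(r_{i\ell,S^c}\cdot x_{S^c})^2$ and $\|r_{i\ell,S^c}\|\le\delta$. Jensen's inequality and Fact A.2 give $\mathbb E_xe^{D_i(x)/(4\delta^2)}\le2$. Hence all but a fraction $2Me^{-\Omega(d/k^3)}$ of the inputs are good.

**The loss.** For good $x$, independence and Lemma C.2 give
$$\mathbb E_A\,\sigma(1-\chi(x)f^*(x))\le\mathbb E_A\,e^{-\chi(x)f^*(x)}\le(1-\kappa)^M\le\epsilon_1/2000.$$
For every $x$ we have $\mathbb E_A(v_i\cdot x)^2\le(34k)^2$, so the expected hinge loss at $x$ is $O(Mk)$. Thus
$$\mathbb E_A\mathcal L(a^*)\le\epsilon_1/2000+O(M^2k)\,e^{-\Omega(d/k^3)}\le\epsilon_1/1000.$$
The last step uses $\log(M^2k/\epsilon)=O(k\log(1/\epsilon))$ and $d\ge C_0k^4\log(1/\epsilon)$. By Markov's inequality, $\mathcal L(a^*)\le\epsilon_1$ with probability $0.999$.

**The norms.** We have $|a_i^*|\le\Gamma\gamma_i=O(\sqrt k)$. Also,
$$\mathbb E_A\|v_i\|_1^2\le2k\,\mathbb E_A\|v_{i,S}\|^2+2d\,\mathbb E_A\|v_{i,S^c}\|^2=O(k^2).$$
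By Markov's inequality, $\max_x\|f_s^{(1)}(x)\|^2\le\sum_i(1+\|v_i\|_1/\Gamma)^2=O(km_s)$ with probability $0.999$. We have used six events, each failing with probability at most $0.001$. ∎

**Proof of Theorem 3.1, part 1.** We apply the usual analysis of convex SGD, conditionally on the event of Lemma C.3. Enlarge $R$ slightly so that $T=R^4/\epsilon_1^2$ is an integer. Run $T$ steps with learning rate $\eta_2=\epsilon_1/R^2$.

Each stochastic subgradient has norm at most $R$. Under either choice of labels, a label is wrong with probability at most $\epsilon_1/R^2$. The mean of a stochastic subgradient is therefore within $2\epsilon_1/R$ of a subgradient of $\mathcal L$. Put $Q_t=\mathbb E\|a^{(t)}-a^*\|^2$. Expanding the square and using convexity,
$$Q_{t+1}\le Q_t-2\eta_2\big(\mathbb E\mathcal L(a^{(t)})-\epsilon_1\big)+\frac{4\eta_2\epsilon_1}{R}\sqrt{Q_t}+\eta_2^2R^2=Q_t-2\eta_2\,\mathbb E\mathcal L(a^{(t)})+\frac{3R^2+4R\sqrt{Q_t}}T.$$
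Since $Q_0\le R^2$, induction gives $Q_t\le R^2+23R^2t/T\le25R^2$ for $t\le T$. Summing over $t$ yields
$$\frac1T\sum_{t<T}\mathbb E\mathcal L(a^{(t)})\le\frac{24R^2}{2\eta_2T}=12\epsilon_1.$$
By Markov's inequality, the average loss exceeds $\epsilon$ with probability less than $0.001$. It bounds the loss of the best iterate and, by convexity, that of the average iterate. The total failure probability is below $1\%$, and $T=O(k^2m_s^2/\epsilon^2)$. ∎

## D One-Shot Distillation

**Proof of Theorem 3.1, part 2.** Fix the learner's randomness. Write each coordinate of a query as $q_0(x)+\tilde y\,q_1(x)$, where $|q_1|\le1$. Consider the run in which every answer is $\mathbb Eq_0$. This run and its output $f$ depend neither on $S$ nor on the teacher.

Every tolerance satisfies $\tau\ge N^{-1/2}\ge d^{-c}$. When the support is $S$, the error of an answer is
$$|\mathbb E[\tilde yq_1]|\le|\hat q_1(S)|+2\Pr[\tilde y\ne\chi(x)]\le|\hat q_1(S)|+\tau/2.$$
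By Parseval's identity, at most $4\tau^{-2}$ sets $S$ have $|\hat q_1(S)|>\tau/2$. Summing over coordinates and steps, the whole run is valid for all but $4PN\le\frac14\binom dk$ supports.

Let $\bar f$ be $f$ clipped to $[-1,1]$. Then $\mathcal L(f)\ge1-\mathbb E[\chi\bar f]$. By Parseval's identity again, this exceeds $1/2$ for all but four supports. So for at least half of the supports, the run is valid and its loss exceeds $1/2$. Averaging over the learner's randomness gives a single support on which this happens with probability at least $1/2$. ∎
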